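\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\N}{N}
\DeclareMathOperator{\dm}{d}
\newcommand{\U}{\mathbf{U}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Malg}{\mathbf{M}_{alg}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Adm}{\mathcal{M}_{\mathcal{C}}}
\newcommand{\Lmax}{L^{Max}}
\newcommand{\Ltc}{L^{Max}_{tc}}

\title{\textbf{A short proof of the approximation guarantee for generalized full matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Large studies rely on approximate matching algorithms because optimal matchings are too costly to compute.
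The generalized full matching algorithm of Sävje, Higgins and Sekhon handles any number of treatment conditions, and its largest within-group distance is at most four times the optimum.
The original proof of this guarantee uses six lemmas and a comparison of auxiliary graphs.
We give a proof that consists of one pigeonhole step and one chain of triangle inequalities.
It treats every constraint as a quota and compares each neighbor the algorithm selects with a unit it could have selected at that moment.
The proof covers all constraints and all choices left open by the algorithm.
The same step gives the companion guarantee for distances between treatment conditions.
We also show that the factor of four is attained, and that it falls to three for conventional full matching with two conditions.
\end{abstract}

\section{Introduction}

\subsection{A guarantee for large matching problems}

\citet{Gerber2008} mailed postcards to registered voters in Michigan to learn whether social pressure raises turnout.
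To extend the findings beyond the experimental sample, \citet{Savje2017} divided the state's voter file into groups of similar voters, with six conditions represented in each group.
The file had close to seven million records, so an optimal matching was out of reach.
They instead used a fast algorithm based on nearest neighbors.

At this scale, there is no optimal solution to check the output against, and a worst-case guarantee has to serve in its place.
The main theorem of \citet[Theorem~10]{Savje2017} provides one: the largest within-group distance is never more than four times what is achievable.

The proof of that theorem, which is the only one we know of, is indirect.
It shows that the algorithm's nearest neighbor digraph minimizes the longest arc among all digraphs compatible with the constraints.
It then builds two threshold graphs and derives a contradiction from their nesting.
A case analysis of the distances to the group centers completes the argument.
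Six lemmas are used in all.
For a second objective function, a seventh lemma repeats the construction with two new threshold graphs.

\subsection{Contribution}

We prove the same theorem, for the same algorithm, directly.
The first observation is that the size constraint is a treatment constraint for a condition to which every unit belongs.
The digraph is then built by a single rule: while a quota is unfilled, take the closest available unit that counts toward it.
The second observation is that an admissible group fills every quota, so one of its members is always still available.
That member bounds the length of the arc being drawn.

This replaces the minimality property, all four threshold graphs and the arguments by contradiction with a lemma whose proof is three sentences long.
The lemma also identifies the treatment condition of the member providing the bound, so it serves both objective functions.

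Short arguments are known when group size is the only constraint.
The closest is that of \citet[Theorem~13]{vanDijk2026}, and our proof essentially reduces to theirs in that case.
What we add is that the treatment constraints need no further argument.
The final chain of four arcs is already in \citet{Savje2017}, and the pigeonhole step is the familiar exchange step from the analysis of greedy algorithms \citep{Gale1968,Edmonds1971}.
None of these works is needed to follow the proof, which is given in full in Section~\ref{sec:proofs-opt}.

\section{Generalized full matching}

The setting and notation are those of \citet{Savje2017}, who extend the full matching method of \citet{Rosenbaum1991}.
Each unit $i$ in a sample $\U=\{1,\dots,n\}$ has a treatment condition $W_i\in\{1,\dots,k\}$, and $\w_x=\{i\in\U: W_i=x\}$.
The constraints are non-negative integers $\C=(c_1,\dots,c_k,t)$.

\begin{definition}\label{def:adm}
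An \emph{admissible generalized full matching} is a partition $\M$ of $\U$ into non-empty groups such that every group $\m\in\M$ has $|\m\cap\w_x|\geq c_x$ for $x=1,\dots,k$, and $|\m|\geq t$.
\end{definition}

We write $\Adm$ for the set of admissible matchings and assume that it is non-empty.
\emph{Conventional full matching} is the case $\C=(1,\dots,1,k)$.

\begin{definition}
An admissible matching $\M^\dagger$ is \emph{$\alpha$-approximate} for an objective $L$ if $L(\M^\dagger)\leq\alpha L(\M)$ for every $\M\in\Adm$.
\end{definition}

\section{The algorithm and its guarantee}

\subsection{Matching objective}

Dissimilarity is measured by a non-negative, symmetric function $\dm$ that satisfies $\dm(i,i)=0$ and the triangle inequality.
Distinct units may be at distance zero.
The two objectives are
\begin{align*}
\Lmax(\M) &= \max\{\dm(i,j): i,j\in\m,\ \m\in\M\},\\
\Ltc(\M) &= \max\{\dm(i,j): i,j\in\m,\ \m\in\M,\ W_i\neq W_j\},
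\end{align*}
where an empty maximum is zero.
Clearly $\Ltc(\M)\leq\Lmax(\M)$.

\subsection{Preliminaries}

The algorithm draws arcs between units, with self-loops allowed.
We say that $i$ \emph{points to} $j$ once the arc $(i,j)$ is drawn, and that $j$ is \emph{available} to $i$ until then.
The \emph{closed neighborhood} $\N[i]$ consists of $i$ and the units it points to.

Set $\w_{k+1}=\U$ and $c_{k+1}=t$.
The constraints in Definition~\ref{def:adm} then become $k+1$ \emph{quotas} of the same form:
\[
|\m\cap\w_x|\geq c_x, \qquad x=1,\dots,k+1.
\]

\subsection{The algorithm}

The algorithm of \citet{Savje2017} has five steps.
Ties in distance favor self-loops and are otherwise broken arbitrarily.

\begin{enumerate}
\item For $x=1,\dots,k$, each unit draws arcs to the $c_x$ units of $\w_x$ closest to it.
\item Each unit draws arcs to the $\max\{0,\,t-c_1-\dots-c_k\}$ closest units still available to it.
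\item Choose a set of \emph{seeds} whose closed neighborhoods are pairwise disjoint (independence), such that the closed neighborhood of every other unit meets that of some seed (maximality).
\item For each seed $s$, give the label $s$ to all units in $\N[s]$.
\item Each remaining unit $i$ copies the label of some unit in $\N[i]$ that was labeled in Step~4.
\end{enumerate}
Units with the same label form a group, and $\Malg$ is the collection of these groups.

The first two steps are one rule, which each unit $i$ applies in \emph{rounds} $x=1,\dots,k+1$:
\begin{quote}
\emph{While $i$ points to fewer than $c_x$ units of $\w_x$, draw an arc from $i$ to a closest available unit of $\w_x$.}
\end{quote}
Indeed, $\w_1,\dots,\w_k$ are disjoint, so the first $k$ rounds are Step~1.
They leave $i$ with $c_1+\dots+c_k$ arcs, so the last round is Step~2.

\subsection{Properties}

The results below hold for every choice of ties, seeds and copied labels.
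Their proofs are collected at the end of the paper.

\subsubsection{Optimality}

An arc is drawn only when a quota is unfilled.
An admissible group fills that quota, so the earlier arcs cannot have used up its members.

\begin{lemma}\label{lem:witness}
Let $\m$ be the group containing $i$ in an admissible matching.
Whenever round $x$ calls for an arc from $i$, some unit $\ell\in\m\cap\w_x$ is available.
An arc $(i,j)$ can therefore be drawn, and $\dm(i,j)\leq\dm(i,\ell)$.
\end{lemma}

Each arc is thus no longer than some within-group distance of any admissible matching.
Two units with the same label are joined by at most four arcs, and this gives the main theorem.

\begin{theorem}[\citealp{Savje2017}, Theorem~10]\label{thm:main}
For any constraints $\C$, the matching $\Malg$ is 4-approximate for $\Lmax$:
\[
\Malg\in\Adm \qquad\text{and}\qquad \Lmax(\Malg)\leq 4\min_{\M\in\Adm}\Lmax(\M).
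\]
\end{theorem}

In conventional full matching, the unit $\ell$ in Lemma~\ref{lem:witness} has a different condition than $i$ unless the arc is a self-loop.
The second guarantee follows.

\begin{theorem}[\citealp{Savje2017}, Theorem~11]\label{thm:tc}
For $\C=(1,\dots,1,k)$, the matching $\Malg$ is 4-approximate for $\Ltc$.
\end{theorem}

\subsubsection{Complexity}

For completeness, we include the remaining guarantee of \citet[Theorem~12]{Savje2017}.
As there, $k$ and $\C$ are held fixed.
Evaluating a distance counts as one operation.

\begin{theorem}\label{thm:time}
The algorithm can be run in $O(n^2)$ time and $O(n)$ memory.
\end{theorem}

\subsection{Extensions}

The proof has three further consequences.
First, the proofs of Lemma~\ref{lem:witness} and Theorem~\ref{thm:main} never use that the sets $\w_x$ are disjoint.
An investigator may add quotas for arbitrary subsets of the sample, such as two women in each group, and run one more round for each.
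The factor of four still holds.

Second, the nearest neighbor searches may be approximate.
If each search returns an available unit of $\w_x$ at most $\gamma\geq1$ times as far away as the closest one, the lemma gives $\dm(i,j)\leq\gamma\dm(i,\ell)$.
Theorem~\ref{thm:main} then holds with the factor $4\gamma$.

Third, the chain of arcs shows where the constant can be improved.
With two conditions and conventional constraints, it has only three links.
In general, all four are needed.

\begin{theorem}\label{thm:sharp}
For $\C=(1,1,2)$, the matching $\Malg$ is 3-approximate for both objectives, and the factor three can be attained for both.
For $\C=(1,1,1,3)$, the factor four can be attained for both.
\end{theorem}

\section{Concluding remarks}

The guarantee for generalized full matching rests on two facts: an admissible group always has a member available to fill an open quota, and units with the same label are at most four arcs apart.

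The second fact has a long history in problems with only a size constraint.
\citet{Higgins2016} obtain a factor of four for threshold blocking, with the algorithm from which the one studied here descends.
In computer science, the problem is called $r$-gather.
Building on \citet{Armon2011}, \citet{Zeng2017} and \citet{vanDijk2026} obtain the same factor by selecting disjoint neighborhoods and attaching the remaining units.
\citet[Section~1.3]{Epasto2021} give a one-paragraph argument of this kind for the radius of the groups.
These results do not cover treatment constraints.
\citet{HarPeled2015} allow a broad class of constraints that are preserved when units are added to a group.
Their $(4+\varepsilon)$-approximation concerns the radius in Euclidean space and uses a different algorithm, based on nets.

Theorem~\ref{thm:sharp} is a statement about the algorithm when its choices are made adversarially.
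It does not rule out better guarantees for more careful choices or for slower methods.
For example, \citet[Theorem~14]{vanDijk2026} reach a factor of three for $r$-gather by starting from sets of minimum diameter.
Our bound for two conditions has the same source, since a unit and its nearest neighbor in the other condition form such a set.

\appendix
\renewcommand\thesection{S\arabic{section}}

\section*{Proofs and additional results}

\section{Proofs}

\subsection{Optimality}\label{sec:proofs-opt}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
When the arc is called for, $i$ points to fewer than $c_x$ units of $\w_x$, while $\m$ contains at least $c_x$ of them.
Some $\ell\in\m\cap\w_x$ is therefore available.
As $j$ is a closest available unit of $\w_x$, we have $\dm(i,j)\leq\dm(i,\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any $\M\in\Adm$ and let $\lambda=\Lmax(\M)$.
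By Lemma~\ref{lem:witness}, the rounds run to completion, so every $\N[i]$ meets all quotas, and
\begin{equation}\label{eq:arc}
\dm(i,j)\leq\lambda \qquad\text{for all } i\in\U \text{ and } j\in\N[i].
\end{equation}
Independence means that Step~4 labels no unit twice, and maximality means that Step~5 always finds a label to copy.
The groups thus partition $\U$.
The group with label $s$ contains $\N[s]$, so it meets all quotas, and $\Malg\in\Adm$.

Each unit $i$ with label $s$ has some $i'\in\N[i]\cap\N[s]$, namely $i$ itself or the unit it copied.
For any two units $i$ and $j$ with label $s$, symmetry, the triangle inequality and \eqref{eq:arc} give
\begin{equation}\label{eq:chain}
\dm(i,j)\leq\dm(i,i')+\dm(i',s)+\dm(s,j')+\dm(j',j)\leq4\lambda.
\end{equation}
Hence $\Lmax(\Malg)\leq4\Lmax(\M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tc}]
Take any $\M\in\Adm$ and let $\lambda=\Ltc(\M)$.
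For each unit $i$, round $W_i$ draws the self-loop and round $k+1$ draws nothing.
In any other round $x$, the unit $\ell$ of Lemma~\ref{lem:witness} shares a group of $\M$ with $i$ and has $W_\ell=x\neq W_i$, so $\dm(i,\ell)\leq\lambda$.
Thus \eqref{eq:arc} holds for this $\lambda$, and \eqref{eq:chain} gives $\Ltc(\Malg)\leq\Lmax(\Malg)\leq4\Ltc(\M)$.
Admissibility was shown above.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Each unit draws a fixed number of arcs, and each arc is found in one pass over the sample.
This takes $O(n^2)$ time and stores $O(n)$ arcs.
For Steps~3 and~4, visit the units once.
If $\N[i]$ contains no labeled unit, make $i$ a seed and label $\N[i]$.
The seeds so chosen satisfy independence and maximality.
This pass and Step~5 take constant time per unit.
\end{proof}

\section{Sharpness of the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
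Let $\C=(1,1,2)$, take any $\M\in\Adm$ and let $\lambda=\Ltc(\M)$.
As in the proof of Theorem~\ref{thm:tc}, \eqref{eq:arc} holds, and $\N[s]$ consists of $s$ and one other unit.
The two middle terms in \eqref{eq:chain} can therefore be replaced by $\dm(i',j')\leq\lambda$.
This gives $\Lmax(\Malg)\leq3\Ltc(\M)$, which implies the bound for both objectives because $\Ltc\leq\Lmax$.

To attain it, place units on the real line at $0,1,2,3$ with conditions $1,2,1,2$.
Pairing the first two and the last two gives both objectives the value one.
Let the two middle units break their ties in favor of each other.
Every closed neighborhood then contains a middle unit, so one middle unit can be the only seed.
The result is a single group, for which both objectives equal three.

For $\C=(1,1,1,3)$, place nine units on the line at the following positions, and name three of them $s$, $a$ and $b$.
\begin{center}
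\begin{tabular}{lll}
Condition 1 & Condition 2 & Condition 3\\ \hline
$0$ & $1$ \ ($a$) & $0$\\
$2$ \ ($s$) & $3$ & $3$\\
$4$ & $4$ & $3$ \ ($b$)
\end{tabular}
\end{center}
The rows form an admissible matching for which both objectives equal one.
After self-loops, break ties in favor of the named units.
Then $\N[s]=\{s,a,b\}$.
The units at $0$ point to $a$, those at $3$ point to $s$, and those at $4$ point to $b$.
Every closed neighborhood thus meets $\N[s]$, and $s$ can be the only seed.
The resulting single group contains a unit of condition~1 at $0$ and a unit of condition~2 at $4$, so both objectives equal four.
\end{proof}

\end{document}
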